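\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Symm}[1]{\mathcal{S}^{#1}}
\newcommand{\copos}[1]{\mathcal{COP}^{#1}}
\newcommand{\Par}[2]{\mathcal{K}_{#1}^{(#2)}}
\newcommand{\PVZ}[2]{\mathcal{Q}_{#1}^{(#2)}}
\newcommand{\Av}[2]{\mathcal{A}_{#1}^{(#2)}}

\DeclareMathOperator\Int{int}
\DeclareMathOperator\Div{div}
\DeclareMathOperator\Tr{tr}

\begin{document}

\title{On an integral representation of the copositive cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Every copositive matrix of order at most 5 has a diagonal scaling in the Parrilo cone $\Par{n}{1}$. In this work we determine what becomes of this fact in higher order. From order 6 on it fails at every level of the hierarchy, even if sums of differently scaled matrices are admitted. It is restored in all orders if the certificate is averaged over the scalings: an $n \times n$ matrix $A$ is copositive if and only if $x^TAx$ is an integral of functions $x_1 \cdots x_n\,(a^Tx)^2/(g^Tx)^n$ with $g \geq 0$. A scaling-invariant sum of squares hierarchy is thus exact at level $n$, and we show that it is not exact below level $n/2-2$. For strictly copositive matrices we obtain finite identities with denominators of degree $n+1$. The integral representation holds for copositivity over every regular convex cone.
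\end{abstract}

\section{Introduction}

The \emph{copositive cone} $\copos{n}$ consists of the real symmetric $n \times n$ matrices $A$ whose quadratic form $x^TAx$ is nonnegative on the orthant $\R_+^n$. Many non-convex and combinatorial problems become linear over this cone~\cite{Duer10}. One therefore looks for identities which make the copositivity of a matrix evident.

The standard identities are those defining the Parrilo cones $\Par{n}{r}$~\cite{Parrilo}. They write $x^TAx$ as a weighted sum of squares divided by $(x_1+\dots+x_n)^r$. Level $r = 0$ is exact for $n \leq 4$~\cite{Diananda}. For $n \geq 5$ no level is exact~\cite{DDGH}, and $\copos{n}$ has no semi-definite representation at all~\cite{BKT}, although the union of the levels is still exact for $n = 5$~\cite{SV}.

The failure was traced in~\cite{DDGH} to a lack of symmetry. The cone $\copos{n}$ is invariant under the \emph{scalings} $A \mapsto DAD$ with $D$ diagonal and positive definite, while the Parrilo cones in general are not. The same paper showed that in order 5 this is the only defect: a copositive matrix enters $\Par{5}{1}$ once its non-zero diagonal entries are scaled to 1. This recipe does not extend. For $n \geq 7$ there are copositive matrices with unit diagonal outside all Parrilo cones~\cite{LV}. Hildebrand and Afonin~\cite{HA} reduced the classification~\cite{AHD} of the exceptional extreme rays of $\copos{6}$ to five essential components, and found in one of them a matrix with unit diagonal outside $\Par{6}{1}$. These results concern one particular scaling. They leave open whether the freedom of scaling can be used in some other way to obtain an exact description of $\copos{n}$ at a bounded level.

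In this paper we show that it can, in every order. A scaling amounts to replacing the denominator by $(g^Tx)^r$ for a point $g$ of the standard simplex $\Delta$. Instead of choosing $g$, we integrate over it. Our main result, proved in Section~\ref{sec:integral}, is that $A$ is copositive if and only if
\begin{equation} \label{main}
x^TAx = x_1 \cdots x_n \int_{\Delta} \frac{x^TM(g)\,x}{(g^Tx)^n}\,d\mu(g) \qquad \mbox{for all } x > 0,
\end{equation}
with a nonnegative measure $\mu$ and positive semi-definite matrices $M(g)$ (Corollary~\ref{cor:orthant}). Matrices on the boundary of $\copos{n}$ are included, and the degree does not depend on $A$. The proof needs no information on extreme rays. It applies to copositivity over an arbitrary regular convex cone, whose characteristic function then takes the place of $1/(x_1 \cdots x_n)$ (Theorem~\ref{th:integral}). Dually, the completely positive cone is the closure of a set of averaged Hessians of convex functions (Corollary~\ref{cor:dual}).

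In Section~\ref{sec:finite} we show that for strictly copositive $A$ a finite sum suffices, with a product of $n+1$ linear forms in each denominator (Theorem~\ref{th:finite}). In Section~\ref{sec:lower} we show that the linear growth of the degree is optimal. With arbitrary monomials in the numerator the degree must still be at least $n/2-2$, and with one fixed monomial at least $n-4$ (Theorem~\ref{th:level}). In Section~\ref{sec:six} we show that the averaging cannot be dispensed with. For $n \geq 6$ and every $r$, the scalings of $\Par{n}{r}$ do not even generate $\copos{n}$ as a closed convex cone (Theorem~\ref{th:six}). The negative result of~\cite{HA} thus extends to all levels and all scalings.

The closest earlier degree bound we know of is due to Baek and Vargas~\cite{BV}, who proved the conjecture of de Klerk and Pasechnik: the copositive matrix of a graph with stability number $\alpha$ lies in $\Par{n}{\alpha-1}$. Their certificate has a single denominator and concerns a special class of matrices, whereas \eqref{main} has many denominators and covers the whole cone. Disjunctive certificates~\cite{ADHS} keep the degree low by cutting the orthant into pieces, with one identity for each piece, while \eqref{main} is one identity on the whole orthant. Measures on the dual cone were proposed as positivity certificates by Kozhasov, Micha{\l}ek and Sturmfels~\cite{KMS} in the context of complete monotonicity, and \eqref{main} can be seen as a matrix-valued certificate of this kind.

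\subsection{Notations and preliminaries} \label{subs:notation}

Throughout $n \geq 2$. We write $\Symm{n}$ for the real symmetric $n \times n$ matrices, with scalar product $\langle A,H \rangle = \Tr(AH)$, and $\Symm{n}_+$ for the positive semi-definite ones. The corresponding order is denoted by $\preceq$. Inequalities between vectors, strict or not, hold entry by entry. The vectors $e_1,\dots,e_n$ form the standard basis, $\one$ is their sum, and $\Delta = \{ g \geq 0 \mid \one^Tg = 1 \}$. Subvectors and principal submatrices are written $x_I$ and $A_I$. For $\beta \in \mathbb N^n$ we put $x^{\beta} = \prod_i x_i^{\beta_i}$ and $|\beta| = \sum_i \beta_i$. Measures are finite nonnegative Borel measures unless they are called signed.

A convex cone $K \subset \R^n$ is \emph{regular} if it is closed, contains no line and has non-empty interior. Its dual is $K^* = \{ g \mid g^Tx \geq 0\ \forall\, x \in K \}$. A matrix $A \in \Symm{n}$ is \emph{$K$-copositive} if $x^TAx \geq 0$ on $K$, and \emph{strictly} so if $x^TAx > 0$ on $K \setminus \{0\}$. We omit $K$ when it is the orthant.

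Let $\mathcal T_m$ be the convex cone generated by the forms $x^{\beta}h(x)^2$ of degree $m$, and let $\mathcal P_m$ be the subcone generated by those with $\deg h \leq 1$. Set
\[ \Par{n}{r} = \{ A \mid (\one^Tx)^r\,x^TAx \in \mathcal T_{r+2} \}, \qquad \PVZ{n}{r} = \{ A \mid (\one^Tx)^r\,x^TAx \in \mathcal P_{r+2} \}.
\]
This description of the Parrilo cones, as well as the cones $\PVZ{n}{r}$, can be found in~\cite{PVZ}. The two hierarchies agree for $r \leq 1$. The closed cone $\Par{n}{0}$ consists of the sums of a positive semi-definite and an entry-wise nonnegative matrix.

The substitution $x \mapsto D^{-1}x$ shows that $DAD \in \Par{n}{r}$ if and only if
\begin{equation} \label{scaled}
(g^Tx)^r\,x^TAx \in \mathcal T_{r+2},
\end{equation}
where $g \in \Delta$ is proportional to $D^{-1}\one$. The same holds for $\PVZ{n}{r}$ and $\mathcal P_{r+2}$. This suggests the following cones.

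\begin{definition}
The \emph{averaged cone} $\Av{n}{r}$ consists of the matrices $A \in \Symm{n}$ for which there exist a measure $\mu$ on $\Delta$ and a Borel map $g \mapsto p_g$ from $\Delta$ to $\mathcal P_{r+2}$ such that
\begin{equation} \label{averaged}
x^TAx = \int_{\Delta} \frac{p_g(x)}{(g^Tx)^r}\,d\mu(g) \qquad \mbox{for all } x > 0.
\end{equation}
\end{definition}

The set $\Av{n}{r}$ is a convex subcone of $\copos{n}$. It is invariant under scalings and contains $\PVZ{n}{r}$. Multiplying numerator and denominator by $g^Tx$ we see that $\Av{n}{r} \subset \Av{n}{r+1}$. The results of~\cite{Diananda,DDGH} quoted above give $\Av{n}{0} = \copos{n}$ for $n \leq 4$ and $\Av{5}{1} = \copos{5}$.

Our examples will be built on subspaces and then extended by the usual penalty argument.

\begin{lemma} \label{lem:extension}
Let $q$ be a quadratic form on a subspace $L \subset \R^n$ which is positive on $(L \cap \R_+^n) \setminus \{0\}$. Then $q$ is the restriction of a strictly copositive form.
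\end{lemma}

\begin{proof}
Extend $q$ to a quadratic form on $\R^n$. The compact set $\{ x \in \Delta \mid q(x) \leq 0 \}$ does not meet $L$. Adding a large multiple of the squared distance to $L$ therefore makes the form positive on $\Delta$.
\end{proof}

\section{Integral representation of copositive forms} \label{sec:integral}

In this section we prove \eqref{main} and its analogue for a regular cone $K \subset \R^n$. Fix $c \in \Int K$ and let $B = \{ g \in K^* \mid c^Tg = 1 \}$. This is a compact base of $K^*$. Normalize the Lebesgue measure $\sigma$ on $B$ such that
\[ \int_{K^*} f(g)\,dg = \int_0^{\infty} \int_B f(tg)\,t^{n-1}\,d\sigma(g)\,dt.
\]
The Koszul--Vinberg \emph{characteristic function} of $K$ (see~\cite[Chapter I]{FK}) is
\begin{equation} \label{charfun}
\varphi_K(x) = \int_{K^*} e^{-g^Tx}\,dg = (n-1)! \int_B \frac{d\sigma(g)}{(g^Tx)^n}, \qquad x \in \Int K.
\end{equation}
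For the orthant we take $c = \one$, so that $B = \Delta$ and $\varphi_K(x) = 1/(x_1 \cdots x_n)$.

The proof is by duality. A functional which is nonnegative on all certificates defines a monotone vector field on $K^*$. We compose this field with a map into $K^*$ built from $A$ and apply the divergence theorem. The map comes from an infimal convolution, and its construction is the only place where copositivity is used.

\begin{lemma} \label{lem:envelope}
Let $A$ be strictly $K$-copositive. There is a constant $C$ such that for every $\varepsilon > 0$ there exists a smooth map $\Psi: \R^n \to K^*$ with symmetric Jacobian which satisfies
\[ \Psi'(x) \preceq A, \qquad \|\Psi(x)\| \leq C(\|x\| + \varepsilon) \qquad \mbox{for all } x \in \R^n.
\]
\end{lemma}

\begin{proof}
For $x \in \R^n$ put
\[ W(x) = \tfrac12 \inf_{z \in K}\,(x+z)^TA(x+z), \qquad F(x) = \sup_{z \in K} \left( -z^TAx - \tfrac12 z^TAz \right),
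\]
so that $W(x) = \frac12 x^TAx - F(x)$. Choose $\gamma > 0$ with $z^TAz \geq \gamma\|z\|^2$ on $K$. Then $0 \leq F(x) \leq \|Ax\|^2/(2\gamma)$, and $F$ is convex as a supremum of affine functions. Hence $W$ is finite and locally Lipschitz. It is positively homogeneous of degree 2, so $\|\nabla W(x)\| \leq C\|x\|$ almost everywhere for some $C$. For $z \in K$ the inclusion $z + K \subset K$ gives $W(x+z) \geq W(x)$.

Let $W_{\varepsilon},F_{\varepsilon}$ be the convolutions of $W,F$ with a smooth probability density supported in the ball of radius $\varepsilon$ about the origin, and set $\Psi = \nabla W_{\varepsilon}$. The bound on $\|\Psi\|$ follows from that on $\|\nabla W\|$. The function $W_{\varepsilon}$ is still non-decreasing in every direction $z \in K$, so $\Psi$ takes values in $K^*$. Finally $\Psi' = A - F_{\varepsilon}'' \preceq A$, because $F_{\varepsilon}$ is convex.
\end{proof}

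\begin{lemma} \label{lem:key}
Let $v$ be a $C^1$ vector field on an open cone containing $K^* \setminus \{0\}$, positively homogeneous of degree $1-n$. Suppose that $H(g) = -v'(g)$ lies in $\Symm{n}_+$ for all $g \in B$. Then
\[ \int_B \langle A,H(g) \rangle\,d\sigma(g) \geq 0
\]
for every $K$-copositive matrix $A$.
\end{lemma}

\begin{proof}
By continuity we may assume that $A$ is strictly $K$-copositive. Let $R > 1$, and let $\Psi$ be the map from Lemma~\ref{lem:envelope} for $\varepsilon = R^{1-n}$. Consider the vector field $X = \Psi \circ v$ on the convex body $\Omega = \{ g \in K^* \mid 1 \leq c^Tg \leq R \}$. The matrix $H$ is homogeneous of degree $-n$ and positive semi-definite on $\Omega$. Therefore
\[ -\Div X(g) = \langle \Psi'(v(g)),H(g) \rangle \leq \langle A,H(g) \rangle.
\]
Let $\nu$ be the outer unit normal of $\Omega$, which is defined almost everywhere on $\partial\Omega$. The divergence theorem yields
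\begin{equation} \label{flux}
\log R \cdot \int_B \langle A,H \rangle\,d\sigma = \int_{\Omega} \langle A,H \rangle\,dg \geq -\int_{\partial\Omega} \nu^TX\,dS.
\end{equation}

The boundary $\partial\Omega$ consists of the two caps $B$ and $RB$ and of a lateral part contained in $\partial K^*$. On the lateral part $\nu$ is an outer normal of the cone $K^*$, so $-\nu \in K^{**} = K$. Since $X \in K^*$, we have $-\nu^TX \geq 0$ there.

On the cap $tB$, $t \in \{1,R\}$, we have $\varepsilon \leq t^{1-n}$ and hence
\[ \|X\| \leq C \left( \max_B \|v\| + 1 \right) t^{1-n}.
\]
The area of $tB$ is $t^{n-1}$ times that of $B$. The right-hand side of \eqref{flux} is thus bounded from below by a constant which does not depend on $R$. Dividing by $\log R$ and letting $R \to \infty$ completes the proof.
\end{proof}

\begin{corollary} \label{cor:dual}
Let $n \geq 3$. The cone generated by the matrices $xx^T$, $x \in K$, is the closure of the set of matrices $\int_B u''\,d\sigma$. Here $u$ runs through the $C^2$ functions on open cones containing $K^* \setminus \{0\}$ which are positively homogeneous of degree $2-n$ and convex on $K^* \setminus \{0\}$.
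\end{corollary}

\begin{proof}
The cone in question is closed and dual to the cone of $K$-copositive matrices. It contains the integrals by Lemma~\ref{lem:key} with $v = -\nabla u$. Conversely, the integrals form a convex cone, and $u(g) = (g^Tx)^{2-n}$ with $x \in \Int K$ gives a positive multiple of $xx^T$.
\end{proof}

We now pass to the primal side.

\begin{theorem} \label{th:integral}
Let $K \subset \R^n$ be a regular convex cone. A matrix $A \in \Symm{n}$ is $K$-copositive if and only if there exist a measure $\mu$ on $B$ and a bounded Borel map $M: B \to \Symm{n}_+$ such that
\begin{equation} \label{general}
\varphi_K(x) \cdot x^TAx = \int_B \frac{x^TM(g)\,x}{(g^Tx)^n}\,d\mu(g) \qquad \mbox{for all } x \in \Int K.
\end{equation}
\end{theorem}

\begin{proof}
The identity implies $x^TAx \geq 0$ on $\Int K$ and hence on $K$.

Conversely, let $A$ be $K$-copositive. Fix a closed ball $U \subset \Int K$, and let $Z$ be the product of the unit sphere of $\R^n$ with $B$. In the Banach space $C(U)$ consider the convex cone $\mathcal C$ of functions
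\[ f_m(x) = \int_Z \frac{(a^Tx)^2}{(g^Tx)^n}\,dm(a,g),
\]
where $m$ is a measure on $Z$. This cone is closed. Indeed, $\int_U (a^Tx)^2(g^Tx)^{-n}\,dx$ has a positive minimum on the compact set $Z$. If a sequence $f_{m_k}$ converges uniformly, then the masses $m_k(Z)$ are therefore bounded. A subsequence of the $m_k$ converges weakly to a measure $m$, and the limit function equals $f_m$.

Suppose that $f(x) = \varphi_K(x)\,x^TAx$ does not lie in $\mathcal C$. By the theorems of Hahn--Banach and Riesz there is a signed measure $\lambda$ on $U$ which is nonnegative on $\mathcal C$ and satisfies $\int_U f\,d\lambda < 0$. The vector field
\[ v(g) = \frac{1}{n-1} \int_U \frac{x}{(g^Tx)^{n-1}}\,d\lambda(x)
\]
is smooth on the open cone of those $g$ which are positive on $U$, and it is homogeneous of degree $1-n$. The matrix
\[ H(g) = -v'(g) = \int_U \frac{xx^T}{(g^Tx)^n}\,d\lambda(x)
\]
is positive semi-definite for $g \in B$, because $a^TH(g)a$ is the value of $\lambda$ on an element of $\mathcal C$. By \eqref{charfun}, Fubini's theorem and Lemma~\ref{lem:key},
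\[ \int_U f\,d\lambda = (n-1)! \int_B \langle A,H(g) \rangle\,d\sigma(g) \geq 0,
\]
a contradiction.

Hence $f = f_m$ on $U$ for some $m$. Both functions are real analytic on the connected set $\Int K$, so they agree there. It remains to let $\mu$ be the projection of $m$ to $B$, and $M(g)$ the conditional mean of $aa^T$ given $g$.
\end{proof}

For an irreducible symmetric cone, such as a Lorentz cone or a cone of positive semi-definite matrices, $\varphi_K$ is proportional to a power of the determinant~\cite[Chapter III]{FK}, so the weight in \eqref{general} is explicit. For the orthant the theorem reads as follows.

\begin{corollary} \label{cor:orthant}
A matrix $A \in \Symm{n}$ is copositive if and only if it has a representation \eqref{main}. In particular, $\Av{n}{n} = \copos{n}$. \qed
\end{corollary}

\medskip

{\bf Example:} Let $h(x) = (\one^Tx)^2 - 4(x_1x_2 + x_2x_3 + x_3x_4 + x_4x_5 + x_5x_1)$ be the Horn form, whose matrix lies in $\copos{5} \setminus \Par{5}{0}$~\cite{HallNewman}. It has the two classical expansions
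\begin{align*}
h &= (x_1 - x_2 + x_3 + x_4 - x_5)^2 + 4x_2x_4 + 4x_3(x_5 - x_4) \\
&= (x_1 - x_2 + x_3 - x_4 + x_5)^2 + 4x_2x_5 + 4x_1(x_4 - x_5).
\end{align*}
Adding them with weights $x_1$ and $x_3$ we get
\begin{align*}
\frac{h(x)}{x_1 \cdots x_5} &= \frac{(x_1 - x_2 + x_3 + x_4 - x_5)^2}{(x_1+x_3)\,x_2x_3x_4x_5} + \frac{(x_1 - x_2 + x_3 - x_4 + x_5)^2}{(x_1+x_3)\,x_1x_2x_4x_5} \\
&\quad + \frac{4}{(x_1+x_3)\,x_3x_5} + \frac{4}{(x_1+x_3)\,x_1x_4}.
\end{align*}
By Feynman's formula, $1/(\ell_1 \cdots \ell_k)$ is the mean of $\ell^{-k}$ over the convex combinations $\ell$ of the linear forms $\ell_1,\dots,\ell_k$. Writing $\ell^{-3} = \ell^2/\ell^5$ in the last two terms, we arrive at \eqref{main}.

\section{Finite certificates for strictly copositive matrices} \label{sec:finite}

In this section we show that every strictly copositive matrix $A$ has a finite certificate similar to the one in the example. We work in a space of rational functions and replace the closedness argument by an order unit. Order units were applied to copositivity, in a different way, in~\cite{SV}.

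Write $\ell_g(x) = g^Tx$, and call this linear form \emph{positive} if $g > 0$. Let $V$ be the real vector space spanned by the rational functions $q/(\ell_1 \cdots \ell_n)$, where $q$ is a quadratic form and the $\ell_j$ are positive linear forms. Let $V_+$ be the convex cone of those elements of $V$ which are finite sums of terms
\[ \frac{\ell_0(x)\,(a^Tx)^2}{\ell_1(x) \cdots \ell_{n+1}(x)}, \qquad \ell_0,\dots,\ell_{n+1} \mbox{ positive}, \quad a \in \R^n.
\]
If $q$ is positive semi-definite, then $q/(\ell_1 \cdots \ell_n) \in V_+$. If moreover all differences $\ell'_j - \ell_j$ are positive, then
\begin{equation} \label{monotone}
\frac{q}{\ell_1 \cdots \ell_n} - \frac{q}{\ell'_1 \cdots \ell'_n} \in V_+.
\end{equation}
This follows by changing one factor at a time and using $1/\ell - 1/\ell' = (\ell' - \ell)/(\ell\ell')$.

For $\delta > 0$ set $b^i = e_i + \delta\one$ and $K = \{ x \mid \ell_{b^i}(x) \geq 0,\ i = 1,\dots,n \}$. The dual cone $K^*$ is generated by the $b^i$. We take $c = \one$, so that $B$ is a simplex in the open orthant. The function $\varphi_K$ is a positive multiple of $1/(\ell_{b^1} \cdots \ell_{b^n})$.

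\begin{lemma} \label{lem:functional}
Let $\Lambda$ be a linear functional on $V$ which is nonnegative on $V_+$. Then $\Lambda(\varphi_K \cdot x^TAx) \geq 0$ for every $K$-copositive matrix $A$.
\end{lemma}

\begin{proof}
We apply $\Lambda$ to vectors and matrices entry by entry. For $g,g^1,\dots,g^n > 0$ put
\[ H(g^1,\dots,g^n) = \Lambda\left( \frac{xx^T}{\ell_{g^1} \cdots \ell_{g^n}} \right), \qquad v(g) = \frac{1}{n-1}\,\Lambda\left( \frac{x}{\ell_g^{n-1}} \right),
\]
and $H(g) = H(g,\dots,g)$. The field $v$ is well defined because $x_i/\ell_g^{n-1} = x_i\ell_g/\ell_g^n \in V$, and it is homogeneous of degree $1-n$. The matrices $H$ are positive semi-definite. If $\theta > 1$ and $\theta^{-1}g < g^j < \theta g$ for all $j$, then \eqref{monotone} gives
\[ \theta^{-n}H(g) \preceq H(g^1,\dots,g^n) \preceq \theta^nH(g).
\]
Hence $H(g)$ is continuous, and $H(g^1,\dots,g^n) \to H(g)$ as all $g^j \to g$, uniformly for $g$ in a compact subset of the open orthant.

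From the identity
\[ \frac{1}{\ell_g^{n-1}} - \frac{1}{\ell_h^{n-1}} = \sum_{k=1}^{n-1} \frac{(h-g)^Tx}{\ell_g^k\,\ell_h^{n-k}}
\]
we obtain
\[ v(h) - v(g) = -\frac{1}{n-1} \sum_{k=1}^{n-1} H(\underbrace{g,\dots,g}_{k},\underbrace{h,\dots,h}_{n-k})\,(h-g).
\]
Thus $v$ is of class $C^1$ on the open orthant, and $-v' = H$.

Now triangulate $B$. Let $S$ be a simplex of the triangulation, with vertices $g^{S,1},\dots,g^{S,n}$. The integral of $e^{-g^Tx}$ over the cone spanned by $S$ is a constant multiple of $1/(\ell_{g^{S,1}} \cdots \ell_{g^{S,n}})$. Evaluation at $x = \one$ shows that the constant is $(n-1)!\,\sigma(S)$. These rational functions add up to $\varphi_K$, and therefore
\[ \Lambda(\varphi_K \cdot xx^T) = (n-1)! \sum_S \sigma(S)\,H(g^{S,1},\dots,g^{S,n}).
\]
As the mesh of the triangulation tends to zero, the right-hand side tends to $(n-1)! \int_B H\,d\sigma$. The assertion now follows from Lemma~\ref{lem:key}.
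\end{proof}

Let $A$ be strictly copositive. The unit vectors in $K$ satisfy $x_i \geq -\delta\sqrt n$. By compactness we can hence fix $\delta,\varepsilon > 0$ such that $A - \varepsilon I$ is $K$-copositive. Put $f = \varphi_K \cdot x^TAx$ and $f_0 = \varphi_K \cdot x^Tx$.

The space $V$ is spanned by the elements $(a^Tx)^2/(\ell_1 \cdots \ell_n)$ of $V_+$. For each of them the forms $\ell_j - \tau\ell_{b^j}$ are positive if $\tau > 0$ is small. By \eqref{monotone} and the Cauchy--Schwarz inequality, such an element can be subtracted from a large multiple of $f_0$ without leaving $V_+$. Hence $f_0$ is an algebraic interior point of $V_+$.

Suppose that $f \notin V_+$. In any real vector space, a convex set with an algebraic interior point can be separated from a point outside it by a non-zero linear functional~\cite[Chapter III]{Barvinok}. We get $\Lambda \neq 0$ which is nonnegative on $V_+$ and satisfies $\Lambda(f) \leq 0$. Necessarily $\Lambda(f_0) > 0$. But Lemma~\ref{lem:functional}, applied to $A - \varepsilon I$, gives $\Lambda(f) \geq \varepsilon\Lambda(f_0) > 0$. Therefore $f \in V_+$, and division by $\varphi_K$ proves the next theorem.

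\begin{theorem} \label{th:finite}
For every strictly copositive $A \in \Symm{n}$ there is a finite identity
\[ x^TAx = \sum_{k=1}^N (a_k^Tx)^2 \prod_{j=1}^{n+1} \frac{\ell_{kj}(x)}{\ell'_{kj}(x)},
\]
where $a_k \in \R^n$ and the linear forms $\ell_{kj},\ell'_{kj}$ have positive coefficients. \qed
\end{theorem}

Once the linear forms are chosen, finding such an identity is a semi-definite feasibility problem with blocks of size $n \times n$. Our proof gives no bound on $N$. We also do not know whether matrices on the boundary of $\copos{n}$ have finite identities of this degree, with nonnegative coefficients in the linear forms.

\section{Lower bounds on the level} \label{sec:lower}

In this section we show that the level in Corollary~\ref{cor:orthant} has the right order of magnitude. We use the familiar observation that all terms of a certificate vanish at the zeros of the form, as in \cite[Lemma 4.1]{HA} and in the lower bounds for graph matrices discussed in \cite[Section 1.1]{BV}. We need it in the form of an inequality which survives integration.

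\begin{lemma} \label{lem:polygon}
If $n \geq 2r+5$, then some strictly copositive matrix does not lie in $\Av{n}{r}$.
\end{lemma}

\begin{proof}
Inscribe a regular $n$-gon in the unit circle, and consider the cone in $\R \times \R^2$ spanned by the points $(1,y)$ with $y$ in the polygon. The $n$ linear forms defining its facets embed $\R^3$ as a subspace $L \subset \R^n$, and the cone becomes $L \cap \R_+^n$. We normalize these forms such that the center $(1,0)$ is mapped to $\one$. Let $u^1,\dots,u^n \in L$ be the images of the vertices. Then $\sum_k u^k = n\one$, any three of the $u^k$ span $L$, and each coordinate $x_i$ vanishes at exactly two of them. The form $t^2 - \|y\|^2$ in the variables $(t,y)$ becomes a form $q$ on $L$ which is nonnegative on $L \cap \R_+^n$ and satisfies $q(u^k) = 0$, $q(\one) = 1$.

We claim that there is a constant $C$ such that
\begin{equation} \label{vertexbound}
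p(\one) \leq C \sum_{k=1}^n p(u^k) \qquad \mbox{for all } p \in \mathcal P_{r+2}.
\end{equation}
It suffices to check this on the generators. A monomial of degree $r+2$ vanishes at no more than $2r+4 < n$ of the $u^k$. A monomial $x^{\beta}$ of degree $r$ is positive at three or more of them. Since $\one$ is a linear combination of these three, \eqref{vertexbound} holds for $p = x^{\beta}(a^Tx)^2$ with a constant independent of $a$. There are finitely many monomials, so the claim follows.

Let $A$ satisfy \eqref{averaged}. For $g \in \Delta$ we have $g^T\one = 1$ and $g^Tu^k \leq n$. Evaluate \eqref{averaged} at $u^k + \tau\one$ and let $\tau \downarrow 0$. Fatou's lemma gives $(u^k)^TAu^k \geq n^{-r} \int p_g(u^k)\,d\mu$. Hence
\[ \one^TA\one = \int_{\Delta} p_g(\one)\,d\mu(g) \leq Cn^r \sum_{k=1}^n (u^k)^TAu^k.
\]
By Lemma~\ref{lem:extension} the form $q + \varepsilon\|x\|^2$ on $L$ has a strictly copositive extension for every $\varepsilon > 0$. For small $\varepsilon$ this extension violates the inequality.
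\end{proof}

If all terms have to carry the same monomial, as they do in \eqref{main}, then more can be said.

\begin{lemma} \label{lem:monomial}
Let $\beta \in \mathbb N^n$ and $r = |\beta| \geq 1$. Suppose that every $A \in \copos{n}$ has a representation \eqref{averaged} with $p_g(x) = x^{\beta}\,x^TM(g)x$ and $M(g) \in \Par{n}{0}$. Then at most four entries of $\beta$ vanish.
\end{lemma}

\begin{proof}
Let $J = \{ i \mid \beta_i = 0 \}$, let $I$ be its complement, and suppose that $|J| \geq 5$. Let $A$ be the Horn matrix on five indices in $J$, bordered by zeros. Fix a positive vector $y$ indexed by $J$, and define $x(t)$ by $x(t)_I = t\one$, $x(t)_J = y$. For $t > 0$ we have
\[ y^TA_Jy = \int_{\Delta} w_t(g)\,x(t)^TM(g)x(t)\,d\mu(g), \qquad w_t(g) = \left( \one^Tg_I + t^{-1}g_J^Ty \right)^{-r}.
\]
The weight $w_t(g)$ is positive and non-decreasing in $t$. By Fatou's lemma, for almost every $g$ the polynomial $x(t)^TM(g)x(t)$ does not tend to $+\infty$ with $t$. Being nonnegative for $t > 0$, it is then constant and equal to $y^TM(g)_Jy$.

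We may now let $t \to \infty$ by monotone convergence. Points with $g_I = 0$ do not contribute, because the weight tends to infinity there and the integral stays finite. It follows that
\[ y^TA_Jy = \lim_{k \to \infty} y^T \left( \int_{E_k} (\one^Tg_I)^{-r}M(g)_J\,d\mu(g) \right) y,
\]
where $E_k = \{ g \mid \one^Tg_I \geq 1/k,\ \|M(g)\| \leq k \}$. This holds for all $y > 0$, so $A_J$ is a limit of matrices in the closed cone $\Par{|J|}{0}$. This is impossible, since the Horn matrix is a principal submatrix of $A_J$.
\end{proof}

Together with Corollary~\ref{cor:orthant} the two lemmas give the following bounds.

\begin{theorem} \label{th:level}
The least $r$ with $\Av{n}{r} = \copos{n}$ satisfies $n/2 - 2 \leq r \leq n$. The least degree of a monomial which serves for all $A \in \copos{n}$ in the sense of Lemma~\ref{lem:monomial} lies between $n-4$ and $n$. \qed
\end{theorem}

\section{Scalings of the Parrilo cones and $\copos{6}$} \label{sec:six}

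In this section we return to certificates \eqref{scaled} with a single denominator, in which squares of any degree are allowed. We show that in order 6 they do not suffice at any fixed level.

The construction has two steps. First we find a form in two pairs of variables $x = (x_1,x_2)$, $y = (y_1,y_2)$ which has no certificate with a denominator depending on $x$ alone. Then we combine this form with its mirror image under $x \leftrightarrow y$, such that one copy becomes visible when $y$ is much smaller than $x$ and the other when $x$ is much smaller than $y$. A linear denominator cannot involve both pairs of variables at both scales.

Set $z = y_1 + y_2 + x_2 - x_1$ and $C_0 = \{ (x,y) \in \R_+^4 \mid z \geq 0 \}$. The form
\[ q_0 = x_1y_1 + x_2y_2 + x_2(x_2 - x_1) = x_2z + (x_1 - x_2)y_1
\]
is nonnegative on $C_0$, by the first expression if $x_1 \leq x_2$ and by the second one otherwise.

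\begin{lemma} \label{lem:gadget}
Let $f$ be a quadratic form with $0 \leq f \leq q_0$ on $C_0$, and let $p(x)$ be a non-zero form with nonnegative coefficients. Suppose that $pf$ is a sum of terms, each of which is a square multiplied by a monomial in $x_1,x_2,y_1,y_2,z$. Then $f = 0$.
\end{lemma}

\begin{proof}
We first show that $f$ is a multiple of $q_0$. Since $f$ vanishes for $x = 0$, $y \geq 0$, we have $f = f_0(x) + f_1(x)y_1 + f_2(x)y_2$ with linear $f_1,f_2$. Letting $y_i \to \infty$ gives $0 \leq f_i(x) \leq x_i$ on $\R_+^2$. Hence $f_i = \alpha_ix_i$ with $\alpha_i \geq 0$. The form $q_0$, and with it $f$, also vanishes on the face $y_1 = z = 0$ of $C_0$. This determines $f_0$, and we get
\[ f = \alpha_2x_2z + (\alpha_1x_1 - \alpha_2x_2)y_1.
\]
At the point $x = (t,1)$, $y = (t-1,0)$ with $t > 1$, the bounds on $f$ give $0 \leq \alpha_1t - \alpha_2 \leq t-1$. Letting $t \downarrow 1$ we obtain $\alpha_1 = \alpha_2$, that is, $f = \alpha_1q_0$.

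Suppose that $\alpha_1 > 0$, so that $pq_0$ is a sum of terms as in the lemma. In each term the part of highest degree in $y$ is nonnegative on $\R_+^4$, so these parts cannot cancel. All terms therefore have degree at most 1 in $y$. Setting $x = (t,1)$ and $P(t) = p(t,1)$, we get
\[ P(t)\,(ty_1 + y_2 + 1 - t) = s_0 + s_1y_1 + s_2y_2 + s_3\,(y_1 + y_2 + 1 - t)
\]
with polynomials $s_i(t)$ which are nonnegative for $t \geq 0$. Comparison of coefficients yields
\[ s_1 + s_3 = tP, \qquad s_2 + s_3 = P, \qquad s_0 = (1-t)s_2.
\]
The last equation forces $s_2 = 0$ for $t > 1$, and hence identically. Then $s_1 = (t-1)P$, which is negative for $0 < t < 1$. This contradiction shows that $\alpha_1 = 0$.
\end{proof}

For $0 < \varepsilon \leq 1$ define
\begin{gather*}
x_3 = x_1 + x_2 + \varepsilon(y_2 - y_1), \qquad y_3 = y_1 + y_2 + \varepsilon(x_2 - x_1), \\
q_{\varepsilon} = x_1y_1 + x_2y_2 + \varepsilon x_2(x_2 - x_1) + \varepsilon y_2(y_2 - y_1).
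\end{gather*}
The six forms $x_1,x_2,x_3,y_1,y_2,y_3$ embed $\R^4$ into $\R^6$. Let $C_{\varepsilon}$ be the cone on which all of them are nonnegative. The whole configuration is symmetric under $x \leftrightarrow y$.

The form $q_{\varepsilon}$ is nonnegative on $C_{\varepsilon}$. This is evident if $\xi = x_1 - x_2$ and $\eta = y_1 - y_2$ are both nonpositive. Otherwise we may assume by symmetry that $\xi > 0$ and $\xi \geq \eta$, and we use the identity
\[ q_{\varepsilon} = x_2y_3 + \xi y_1 - \varepsilon\eta y_2.
\]
If $\eta \leq 0$, then all three terms are nonnegative. If $\eta > 0$, then $y_1 \geq y_2$ and $\xi \geq \varepsilon\eta$, so the second term outweighs the third.

Fix $r$, and assume that every strictly copositive $6 \times 6$ matrix is a finite sum of matrices satisfying \eqref{scaled}, each with its own $g \in \Delta$. By Carath\'eodory's theorem 21 summands suffice. We apply the assumption to an extension provided by Lemma~\ref{lem:extension} and restrict back to $\R^4$. This gives
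\begin{equation} \label{decomposition}
q_{\varepsilon} + \varepsilon^2(x_1^2 + x_2^2 + y_1^2 + y_2^2) = \sum_{j=1}^{21} f_{j,\varepsilon}, \qquad \ell_{j,\varepsilon}^r\,f_{j,\varepsilon} = \sum_S s_{S,j,\varepsilon}\,\pi_{S,\varepsilon}.
\end{equation}
Here the $f_{j,\varepsilon}$ are quadratic forms which are nonnegative on $C_{\varepsilon}$, and each $\ell_{j,\varepsilon}$ is a convex combination of the six linear forms. The index $S$ runs through the subsets of these six forms, $\pi_{S,\varepsilon}$ is the product of the forms in $S$, and the $s_{S,j,\varepsilon}$ are sums of squares of degree at most $r+2$.

We claim that for each $j$, every sequence $\varepsilon \to 0$ has a subsequence along which the coefficient of $x_1y_1$ in $f_{j,\varepsilon}$ tends to zero. After passing to a subsequence and using the symmetry, we may assume that the total weight of $x_1,x_2,x_3$ in $\ell_{j,\varepsilon}$ is at least $\frac12$. Substitute $\varepsilon y$ for $y$ and put
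\[ \tilde f_{\varepsilon}(x,y) = \varepsilon^{-1}f_{j,\varepsilon}(x,\varepsilon y).
\]
This does not change the coefficient of $x_1y_1$. Under the same operation the left-hand side of the first equation in \eqref{decomposition} tends to $q_0$. The substitution turns the six linear forms into
\[ x_1, \quad x_2, \quad x_1 + x_2 + \varepsilon^2(y_2 - y_1), \quad \varepsilon y_1, \quad \varepsilon y_2, \quad \varepsilon z.
\]
Along a subsequence $\ell_{j,\varepsilon}(x,\varepsilon y)$ thus tends to a non-zero linear form $\ell(x)$ with nonnegative coefficients.

In the second equation of \eqref{decomposition} we absorb the factors $\varepsilon$ of the last three forms, as well as the factor $\varepsilon^{-1}$, into the sums of squares. The six forms which remain are bounded from below by a positive constant on any given compact subset of $\Int C_0$, once $\varepsilon$ is small. On a closed ball in $\Int C_0$ all summands in both equations are then nonnegative. The first equation shows that $\tilde f_{\varepsilon}$ stays bounded on the ball, and the second one shows the same for the sums of squares. Since their degrees are bounded, all these polynomials converge along a further subsequence, and the limits of the sums of squares are again sums of squares. The limit $f$ of $\tilde f_{\varepsilon}$ satisfies $0 \leq f \leq q_0$ on $\Int C_0$ and hence on $C_0$. Lemma~\ref{lem:gadget} with $p = \ell^r$ gives $f = 0$, which proves the claim.

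Applying the claim to $j = 1,\dots,21$ in turn, we find a sequence along which the coefficient of $x_1y_1$ in $\sum_j f_{j,\varepsilon}$ tends to zero. But this coefficient equals 1. Hence the assumption fails for some strictly copositive $A \in \Symm{6}$, and in particular $A$ is not a sum of scalings of matrices in $\Par{6}{r}$. For $n > 6$ the matrix $A \oplus I_{n-6}$ has the corresponding property, because the leading $6 \times 6$ block of a matrix in $\Par{n}{r}$ lies in $\Par{6}{r}$. Finally, a convex subset of $\copos{n}$ which misses an interior point is not dense. We have proved the following theorem.

\begin{theorem} \label{th:six}
Let $n \geq 6$ and $r \geq 0$. There exists a strictly copositive $n \times n$ matrix which is not a finite sum of scalings of matrices in $\Par{n}{r}$. The closed convex cone generated by all scalings of $\Par{n}{r}$ is thus a proper subset of $\copos{n}$. \qed
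\end{theorem}

In view of~\cite{DDGH}, a fixed Parrilo cone therefore contains a scaling of every matrix in $\copos{n}$ if and only if $n \leq 5$.

We close with two consequences for order 6. By \cite[Lemma 1.2 and Theorem 3.2]{HA}, a closed convex permutation-invariant set which contains $\Par{6}{0}$ and the five essential components 13.1, 13.2, 16, 17, 19 contains all of $\copos{6}$. Hence one of these components contains, for every $r$, an extreme matrix with no scaling in $\Par{6}{r}$.

Secondly, at no level can the measure in \eqref{averaged} always be taken with finite support. Poles along distinct hyperplanes cannot cancel, so each term would be a quadratic form satisfying \eqref{scaled}, and we have just excluded this. The use of several different linear forms in one denominator in Theorem~\ref{th:finite} is therefore necessary.

\end{document}
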